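\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\con}{\mathrm{con}}

\title{Self-Improvement Beyond Coverage:\\A Tight Computational Account}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a model teach itself a behavior that it would almost never produce? Feedback-free self-improvement has been explained as coherence optimization, but that explanation guarantees convergence only in the limit, and known lower bounds suggest that reaching a behavior of probability $w$ costs $1/w$. We determine the cost. Every learning system is a mixture of stochastic policies, or \emph{personas}. Suppose there are $K$ of them, the truthful one has weight $w\le 1/K$, and a method may train for $R$ epochs on data of its own making. Then $K^{1-1/R}w^{-1/R}$ queries to the model are sufficient, and in the worst case necessary, up to factors polynomial in the data length and the inverse precision. Gibbs sampling, debate, bootstrap, and internal coherence maximization have $R=1$ and pay $1/w$. At $R=\lceil\log_2(1/w)\rceil$, the weight drops out. This gives an algorithm, linear in $K$ up to logarithms and polynomial in the other parameters, that maximizes coherence to within $\log_2K+3$ bits. It also gives a label-free algorithm that elicits every persona, even for open-ended answers, so that one of the models it lists matches finetuning on golden labels.
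\end{abstract}

\section{Introduction}

Debate \citep{irving2018}, internal coherence maximization (ICM) \citep{wen2025}, and power sampling \citep{karan2025} aim to make a language model more accurate without new labels. \citet{qiu2026} explain such methods as \emph{coherence optimization}, the search for answers that the model finds jointly most probable. They prove that Gibbs sampling converges to the right distribution, and leave open how long the search takes. The theory of sharpening suggests a discouraging answer. There, the cost is governed by \emph{coverage}, the probability that the base model already produces the desired behavior \citep{huang2025,foster2025}. If that were the whole story, self-improvement could guarantee little more than repeated sampling does.

This paper shows that coverage is the price of training on each example only once. We find the optimal tradeoff between the number of epochs and the amount of search, and give an algorithm that attains it.

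\textbf{The Problem (Eliciting a Rare Persona).} We work with the learning systems of \citet{qiu2026}. Each of them is a mixture of personas, and training shifts the weights of the mixture. A persona that answers truthfully may have an exponentially small weight $w$. Golden labels would bring it out. We want to bring it out with no labels and no knowledge of the personas, by training the model and observing its loss.

\textbf{The Solution (Overtraining).} Let $P(z)$ be the likelihood of a dataset $z$, and let $Rz$ consist of $R$ copies of $z$. Existing methods lower the temperature and target $P(z)^\beta$ with $\beta>1$. We repeat the data and raise the temperature, which gives the score $P(Rz)^{1/R}$. Under a single persona the two operations cancel. In a mixture, they replace each weight by its $R$-th root. With $K$ personas, the resulting overhead is
\begin{equation}\label{eq:law}
\Gamma_R(K,w)\;=\;K^{1-1/R}\,w^{-1/R}.
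\end{equation}
It equals $1/w$ at $R=1$, and is at most $2K$ once $R\ge\log_2(1/w)$.

\textbf{The Algorithm (A Backtracking Walk).} The algorithm builds a dataset one token at a time. Each step appends a token or deletes the last one, with probability proportional to the score. On datasets of $T$ tokens, it finds anything that sampling from the rare persona would find, with a slowdown of at most $8T^2\Gamma_R(K,w)$. The analysis needs no mixing or separation assumption.

\textbf{Contributions.} Our results fall into three groups.
\begin{enumerate}
\item We determine the query complexity of feedback-free self-improvement for every $K$, $w$, and $R$ (Theorem~\ref{thm:law}). One-epoch methods can be exponentially slower than the optimum, even with two personas (Corollary~\ref{cor:one}).
\item We elicit every persona of weight at least $w$ without labels, in time polynomial in $K$, the answer length, and $\log(1/w)$ (Theorem~\ref{thm:elicit}). One of the resulting models matches golden finetuning (Corollary~\ref{cor:golden}), and we give a condition under which self-consistency selects a good one (Corollary~\ref{cor:select}).
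\item We solve coherence optimization to within $\log_2K+3$ bits in polynomial time, with no assumption on the weights (Theorem~\ref{thm:coherence}).
\end{enumerate}

\section{Related Works}

This section reviews what is known about the cost of self-improvement and credits the tools we borrow.

\paragraph{Theory of Self-Improvement.} We take the definitions of learning systems and coherence from \citet{qiu2026}. \citet{huang2025} prove that when the base model can only be sampled and evaluated, the cost of sharpening must scale with a coverage coefficient. They also show that exploration can avoid this dependence statistically, given exact optimization over a known policy class. \citet{foster2025} show that coverage lower-bounds running time for linear softmax policies. \citet{yue2025} report that reinforcement learning often stays within what the base model can sample. \citet{mohri2025} prove improvement guarantees for projections onto models that respect a known invariance, which is a different notion of coherence. Our algorithms treat the learning system as a black box, and their running time is polylogarithmic in $1/w$.

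\paragraph{Mixture Models of Language Models.} Mixtures over latent concepts or speakers are a standard model of in-context learning \citep{xie2022} and of truthfulness \citep{joshi2024}. \citet{qiu2026} also argue that a small number of personas accounts for much of the variation in pretraining text. The closest earlier result is due to \citet{wolf2024}, who show that a distinguishable component of weight $w$ is triggered by some prompt of length $O(\log(1/w))$. Their argument draws the prompt from the rare component itself, so it does not say how to find one. Theorem~\ref{thm:elicit} solves the corresponding search problem for learning systems. \citet{liu2025} learn low-rank language models from conditional queries. Their guarantee is in total variation, which does not control components of negligible weight. \citet{hopkins2022} cover a hypothesis class by running a learner on every labeling of an unlabeled sample. For answers of length $H$, that enumeration is exponential in $H$.

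\paragraph{Data Cloning, Universal Coding, and Backtracking.} Repeating data to wash out a prior is known in statistics as data cloning \citep{doucet2002,lele2007}. After normalization, our score is the $\alpha$-NML distribution of \citet{bondaschi2022}, which goes back to \citet{sibson1969} and interpolates between the Bayes mixture and the code of \citet{shtarkov1987}. The walk is that of \citet{sinclair1989}, recently applied to language models by \citet{rohatgi2025} and studied further by \citet{golowich2026}. None of these ingredients is ours. What we add is that the training loss on repeated data is a good enough guide for the walk to reach every persona, that no algorithm does substantially better, and the consequences for self-improvement.

\section{Defining the Cost of Self-Improvement}

We first recall learning systems and show that they are always mixtures. We then specify how an algorithm may use one.

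\subsection{Learning Systems as Mixtures of Personas}

Let $\mathcal A$ be a finite set of \emph{behaviors}, partitioned into a set $\mathcal S$ of \emph{contexts}. Each context contains at most $q$ behaviors, where $q\ge2$. A \emph{training set} $\phi$ is a finite multiset of behaviors, and $+$ denotes multiset union. A \emph{d-policy} $\pi$ picks one behavior $\pi(s)\in s$ in every context, and we identify it with the training set $\sum_s\pi(s)$.

\begin{definition}[Learning System; \citealp{qiu2026}]
A learning system assigns to every training set $\phi$ and context $s$ a distribution $\sigma(\phi,s)$ over $s$. It obeys the \emph{chain rule}
\[
\sigma(\phi,s_1)(a_1)\,\sigma(\phi+a_1,s_2)(a_2)=\sigma(\phi,s_2)(a_2)\,\sigma(\phi+a_2,s_1)(a_1)
\]
for all $\phi$, all $a_1\in s_1\in\mathcal S$, and all $a_2\in s_2\in\mathcal S$. The \emph{likelihood} of $\phi=a_1+\dots+a_k$, where $a_i\in s_i$, is
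\[
P(\phi)=\prod_{i=1}^k\sigma(a_1+\dots+a_{i-1},s_i)(a_i).
\]
By the chain rule, it does not depend on the order. The \emph{coherence} of a d-policy is $\chi(\pi)=\log_2P(\pi)$.
\end{definition}

Thus $-\log_2P(\phi)$ is the cumulative loss incurred while training on $\phi$. The definition allows a behavior to occur many times in $\phi$, and this has a strong consequence.

\begin{definition}[Persona]
A \emph{persona} $\theta$ consists of one distribution over each context. We write $\theta(a)$ for the probability of $a$ in its context, and $\theta(a_1+\dots+a_k)=\prod_i\theta(a_i)$.
\end{definition}

\begin{proposition}[Every Learning System Is a Mixture]\label{prop:mixture}
For every learning system there is a probability measure $\nu$ on personas such that $P(\phi)=\int\theta(\phi)\,\nu(d\theta)$ for all $\phi$. Conversely, every $\nu$ arises from a learning system.
\end{proposition}
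\begin{proof}
This is de Finetti's theorem on partial exchangeability. See Appendix~\ref{app:mixture}.
\end{proof}

Training on $\phi$ replaces $\nu$ by the posterior $\nu_\phi(d\theta)=\theta(\phi)\nu(d\theta)/P(\phi)$. We say that a system \emph{has $K$ personas} if $\nu$ is supported on at most $K$ points, and we call $\nu(\{\theta\})$ the \emph{weight} of $\theta$. The personas themselves are unrestricted. When contexts are prefixes of documents and behaviors are next tokens, each persona can be an arbitrary language model.

\subsection{The Query Model}

\begin{definition}[Queries and Epochs]
Fix a precision $\tau\in(0,1]$ and a function $\hat P$ with $P/(1+\tau)\le\hat P\le(1+\tau)P$. A \emph{query} specifies a training set $\phi$. It receives either the value $\hat P(\phi)$ or an exact sample from $\sigma(\phi,s)$ for a chosen context $s$. It is an \emph{$R$-epoch query} if $\phi$ contains at most $R$ behaviors from each context, counted with multiplicity.
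\end{definition}

An algorithm is given the bounds $K$ and $w$. It sees no labels, and it learns about $\nu$ only through queries. All our upper bounds hold at $\tau=1$, where the cumulative loss is known only to within one bit.

\begin{example}[The Rare Expert]\label{ex:expert}
There are $n$ yes-or-no contexts and two personas. The \emph{guesser} has weight $1-w$ and answers uniformly at random. The \emph{expert} has weight $w$ and always follows the ground truth $\pi^*$. Then $\pi^*$ is the unique most coherent d-policy.

Take $w=2^{-100}$. Training once on $t$ guessed answers multiplies the odds of the expert by $2^t$ if all of them are right, which happens with probability $2^{-t}$. Almost nothing changes until about 100 answers have been guessed correctly together. Training on a single answer 110 times multiplies the odds by $2^{110}$ if that answer is right, and there are only two answers to try.
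\end{example}

In general, a single answer is not enough. Other personas may be more confident than the expert on any given handful of contexts. The expert may also spread its probability over exponentially many long answers, none of which the base model ever produces. The next section handles both difficulties.

\section{Algorithms for Self-Improvement Beyond Coverage}

\subsection{The Overtraining Walk}

A \emph{stream tree} $\mathcal T$ is a rooted tree whose leaves all have depth $T$. Each internal node $z$ carries a context $s(z)$ and has one child $za$ for each $a\in s(z)$. We identify a node with the multiset of behaviors on its path from the root. For every persona, the numbers $\theta(z)$ form a probability distribution on each level of the tree. The \emph{effective number of personas} on $\mathcal T$ is the Shtarkov sum
\[
K_{\mathcal T}=\sum_{\text{leaves }z}\ \sup_{\theta\in\operatorname{supp}\nu}\theta(z).
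\]
It is finite for every learning system, and it is at most $K$ if the system has $K$ personas.

\begin{algorithm}[H]
\caption{The Overtraining Walk}\label{alg:walk}
\begin{algorithmic}[1]
\State \textbf{Input:} Stream tree $\mathcal T$; number of epochs $R$; number of steps $N$.
\State \textbf{Output:} The leaves visited.
\State For each node $z$ other than the root, let $c(z)=\hat P(Rz)^{1/R}$. \Comment{Queried on demand}
\State Set $z$ to the root.
\For{$t=1,\dots,N$}
\State Give weight $c(za)$ to each child $za$, and weight $c(z)$ to the parent of $z$ if it has one.
\State Move $z$ to one of these neighbors, with probability proportional to its weight.
\EndFor
\end{algorithmic}
\end{algorithm}

Each step makes at most $q$ new queries. The quantity $-\log_2c(z)$ is the average loss per epoch, so the walk favors datasets that the model fits well after long training.

\begin{theorem}[Overtraining Reaches Rare Personas]\label{thm:hit}
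Take any learning system, any stream tree of depth $T$, and any integer $R\ge1$. Let $\Theta^*$ be a measurable set of personas with $\nu(\Theta^*)\ge w>0$, and let $P^*(z)=\E_{\theta\sim\nu}[\theta(z)\mid\theta\in\Theta^*]$. For every set $G$ of leaves with $P^*(G)=\sum_{z\in G}P^*(z)>0$, the expected number of steps until the walk visits $G$ is at most
\[
\frac{8\,T^2\,\Gamma_R(K_{\mathcal T},w)}{P^*(G)}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hit}.
\end{proof}

Someone who could sample from the rare personas directly would need $1/P^*(G)$ samples to reach $G$. The walk matches this up to the stated overhead, without knowing $\Theta^*$ or $G$.

\begin{remark}[Dispensing with the chain rule]\label{rem:nochain}
The analysis uses only two inequalities about $c$, so it also applies to finetuning procedures that violate the chain rule. Let $\Theta$ be any family of personas, and suppose that finetuning on $z$ returns some $\theta_z\in\Theta$ with $\theta_z(z)\ge\frac12\sup_{\theta\in\Theta}\theta(z)$. Define $K_{\mathcal T}$ using $\Theta$, and set $c(z)=\theta_z(z)$. By Lemma~\ref{lem:network}, the walk reaches $G$ within $4T^2K_{\mathcal T}/\theta^*(G)$ expected steps for every $\theta^*\in\Theta$. If $\Theta$ is indexed by $[0,1]^d$ and each $\ln\theta(a)$ is $B$-Lipschitz in the maximum norm, then rounding to a grid gives $K_{\mathcal T}\le e\lceil BT\rceil^d$.
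\end{remark}

\subsection{Eliciting Every Persona Without Labels}

We now turn to open-ended answers. Unlabeled questions $x$ are drawn from a distribution $\mathcal F$. Each question comes with a stream tree of depth $H$, whose leaves $y$ are its possible answers. For a language model, a context is a question together with a partial answer, and $q$ is the vocabulary size. We write $\theta(y\mid x)$ for $\theta(y)$.

When $P(\phi)>0$, the \emph{model trained on $\phi$} is
\[
P_\phi(y\mid x)=\frac{P(\phi+y)}{P(\phi)}=\int\theta(y\mid x)\,\nu_\phi(d\theta).
\]
One samples from it with $H$ queries, by drawing tokens from $\sigma$ and adding each to $\phi$. The distance between two answer distributions is $D(p,p')=\E_{x\sim\mathcal F}\,\TV\big(p(\cdot\mid x),p'(\cdot\mid x)\big)$.

\begin{theorem}[Label-Free Elicitation]\label{thm:elicit}
Suppose the system has $K$ personas. Let $w,\varepsilon,\delta\in(0,\frac12]$, let $R\ge1$ be an integer, and put
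\[
m=\left\lceil\frac8{\varepsilon^2}\left(\ln\frac{4K^2}{\delta}+\frac1{2R}\ln\frac2{\varepsilon w}\right)\right\rceil,\qquad T=mH.
\]
Draw $m$ independent questions from $\mathcal F$, and let $\mathcal T$ be the stream tree that answers them in turn. Run Algorithm~\ref{alg:walk} independently $\lceil\log_2(2K/\delta)\rceil$ times, for $\lceil32T^2\Gamma_R(K,w)\rceil$ steps each, and list the model $P_{Rz}$ for every visited leaf $z$. With probability at least $1-\delta$, every persona of weight at least $w$ is within distance $\varepsilon$ of a listed model.

In particular, for $R=\lceil\log_2(1/w)\rceil$, the procedure makes
\[
O\!\left(\frac{qKH^2}{\varepsilon^4}\log^3\frac K{\varepsilon\delta}\right)
\]
queries, each on a training set of at most $RmH$ tokens.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:elicit}.
\end{proof}

With this choice of $R$, the number of queries does not depend on $w$, and their length is logarithmic in $1/w$. We place no condition on the entropy of the personas or on the distances between them.

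To compare with supervision, let $g(x,y)\in[0,1]$ be an unknown grade, and define the \emph{accuracy} $\alpha(p)=\E_{x\sim\mathcal F,\,y\sim p(\cdot\mid x)}\,g(x,y)$.

\begin{corollary}[Matching Golden Finetuning]\label{cor:golden}
Fix $L\ge0$, and run the procedure of Theorem~\ref{thm:elicit} with $w=\varepsilon2^{-L}/K$ and $R=\lceil\log_2(1/w)\rceil$. With probability at least $1-\delta$, the following holds for every grade $g$ and every training set $\phi$ with $-\log_2P(\phi)\le L$. Some listed model has accuracy at least $\alpha(P_\phi)-2\varepsilon$.
\end{corollary}
\begin{proof}
The personas of weight below $w$ have total mass at most $Kw/P(\phi)\le\varepsilon$ under $\nu_\phi$. Since $\alpha(P_\phi)=\int\alpha(\theta)\,\nu_\phi(d\theta)$, some persona of weight at least $w$ has accuracy at least $\alpha(P_\phi)-\varepsilon$. A listed model lies within $\varepsilon$ of it, and $\alpha$ is $1$-Lipschitz in $D$.
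\end{proof}

Labels are therefore unnecessary for \emph{finding} a model as good as the one they would produce. Their remaining use is to \emph{choose} from the list. Choosing without them requires an assumption, because the same learning system is compatible with every grade. A natural assumption is that less accurate personas are also less consistent. Fix a testable equivalence relation on answers, such as having the same final result. The \emph{self-consistency} $\con(p)$ is the probability that two independent answers from $p$ to one random question are equivalent.

\begin{corollary}[Feedback-Free Self-Improvement]\label{cor:select}
In the setting of Theorem~\ref{thm:elicit}, let $\theta^*$ have weight at least $w$. Suppose that for some $\kappa,\xi\ge0$, every persona $\theta$ of the system satisfies
\begin{equation}\label{eq:link}
\alpha(\theta^*)-\alpha(\theta)\le\kappa\big(\con(\theta^*)-\con(\theta)\big)+\xi.
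\end{equation}
Estimate the self-consistency of each of the $J$ listed models from $\lceil\varepsilon^{-2}\ln(2J/\delta)\rceil$ fresh unlabeled questions, and return a model with the largest estimate. With probability at least $1-2\delta$, its accuracy is at least $\alpha(\theta^*)-\xi-4\kappa\varepsilon$.
\end{corollary}
\begin{proof}
The function $\con$ is $2$-Lipschitz in $D$, so by Theorem~\ref{thm:elicit} some listed model has self-consistency at least $\con(\theta^*)-2\varepsilon$. By Hoeffding's inequality, all estimates are accurate to within $\varepsilon$, except with probability $\delta$. The returned model $P_\phi$ then has $\con(P_\phi)\ge\con(\theta^*)-4\varepsilon$. Self-consistency is an average of sums of squared class probabilities, so it is convex, and $\int\con(\theta)\,\nu_\phi(d\theta)\ge\con(P_\phi)$. Integrating \eqref{eq:link} against $\nu_\phi$ gives the claim.
\end{proof}

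\subsection{Coherence Optimization in Polynomial Time}

\citet{qiu2026} note that their analysis gives no polynomial-time guarantee for global maximization. Eliciting all the personas provides one.

\begin{theorem}[Coherence Optimization Is Tractable]\label{thm:coherence}
Suppose the system has $n$ contexts and $K$ personas of arbitrary weights. There is an algorithm that runs in time $K\cdot\mathrm{poly}(n,q,\log(K/\delta))$ and, with probability at least $1-\delta$, returns a d-policy $\hat\pi$ with
\[
\chi(\hat\pi)\ge\max_\pi\chi(\pi)-\log_2K-3.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:coherence}.
\end{proof}

The loss is a total over all contexts, and it does not grow with $n$. Its leading term is essentially the best one can hope for in polynomial time. Even when a mixture of $K$ product distributions is given explicitly, approximating its largest probability within a factor $K^{\gamma}$ is NP-hard for every fixed $\gamma<1$ \citep{conaty2017}.

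\section{Optimality of Overtraining}

We now show that the overhead in Equation~\ref{eq:law} cannot be improved, even on instances where coherence optimization recovers the truth exactly.

\subsection{The Tradeoff Between Epochs and Queries}

\begin{definition}[Truthful Instance]
An \emph{$(n,K,w)$-truthful instance} is a learning system with $n$ binary contexts and $K$ personas, together with a ground-truth d-policy $\pi^*$, satisfying two conditions. First, some persona of weight at least $w$ always follows $\pi^*$. Second, $\chi(\pi^*)\ge\chi(\pi)+3$ for every $\pi\ne\pi^*$. The accuracy of a d-policy is the fraction of contexts on which it agrees with $\pi^*$.
\end{definition}

\begin{theorem}[The Cost of Self-Improvement]\label{thm:law}
Let $K\ge2$ and $R\ge1$ be integers, let $0<w\le1/K$, and put $\ell=\lceil\log_2(1/w)\rceil$. Suppose $n\ge2(\ell+1)(\ell+3)$.
\begin{enumerate}
\item[(a)] There is an algorithm that makes $O\big(n^2\,\Gamma_R(K,w)\big)$ $R$-epoch queries and, on every $(n,K,w)$-truthful instance, returns $\pi^*$ with probability at least $0.9$.
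\item[(b)] For every randomized adaptive algorithm that makes at most $Q$ $R$-epoch queries at precision $\tau$, there are an $(n,K,w)$-truthful instance and a valid $\hat P$ on which its expected accuracy is at most
\[
\frac12+O\!\left(\frac{\ell^3\log n}{\tau}\cdot\frac{Q}{\Gamma_R(K,w)}\right).
\]
In this instance, every training set has positive likelihood.
\end{enumerate}
The implied constants are absolute.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:law}.
\end{proof}

For $n=\Theta(\ell^2)$ and constant $\tau$, the query complexity of reaching accuracy $0.9$ is thus $K^{1-1/R}w^{-1/R}$, up to factors polylogarithmic in $1/w$.

\subsection{Consequences for Existing Methods}

As formalized by \citet{qiu2026}, Gibbs sampling, its training-friendly variant, debate, simple bootstrap over a permutation of the contexts, and ICM all condition on at most one behavior per context. Each conditional probability they use is a ratio of two one-epoch likelihoods. Best-of-$N$ sampling of d-policies is also a one-epoch method.

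\begin{corollary}[One Epoch Is Bound by Coverage]\label{cor:one}
In Example~\ref{ex:expert}, let $w\le\frac12$ and let $\pi^*$ be uniformly random. For a suitable valid $\hat P$, every algorithm making at most $Q$ one-epoch queries has expected accuracy at most $\frac12+2Qw/\tau$.

If the guesser is replaced by the uniform mixture of all $2^n$ deterministic personas, then $\chi$ is unchanged, and the same bound holds for any number of epochs.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:plant}.
\end{proof}

The second statement shows that the coherence function does not determine the difficulty of self-improvement. Two systems can share the same $\chi$ while one needs polynomially many queries and the other exponentially many. In the first, the guesses are redrawn each time a context appears. In the second, the model can memorize any answer it is shown.

\paragraph{The scope of the optimality claim.} The lower bound is a worst case over instances, and one-epoch methods can be fast on particular systems. It also relies on finite precision, and it becomes vacuous when $\tau$ is as small as $w$. That restriction is needed, since exact arithmetic would read the expert of Example~\ref{ex:expert} off the untrained marginals.

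\paragraph{Practical implications.} The results suggest three guidelines. First, score candidate labels by their average loss over many epochs. Second, let the search withdraw labels as well as add them. Third, limit the capacity of the training procedure, because with enough epochs the cost is set by $K_{\mathcal T}$ and no longer by the rarity of the target.

\section{Conclusion}

We determined the cost of feedback-free self-improvement in learning systems. Training for $R$ epochs replaces the coverage barrier $1/w$ by $K^{1-1/R}w^{-1/R}$, and no algorithm does substantially better. For systems with polynomially many personas, this makes coherence optimization tractable and puts the accuracy of golden finetuning within reach of a label-free search. Appendix~\ref{app:faq} answers some likely questions.

\subsection*{Limitations and Future Work}

Our bounds are useful only when the effective number of personas is moderate. Full finetuning of a large network can memorize any short dataset, and a language model can copy an example that is repeated in its prompt. Both make $K_{\mathcal T}$ exponential, and Corollary~\ref{cor:one} shows that memorization can defeat every black-box method. Low-dimensional adapters, or paraphrases in place of exact copies, may bring real models closer to our setting. We have run no experiments to test this.

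Theorem~\ref{thm:hit} covers every learning system, but we prove Theorems~\ref{thm:elicit} and~\ref{thm:coherence} only for finite mixtures. It would be valuable to know which exponentially large families of personas can be searched in time polynomial in $\log K$. Finally, whether a given model satisfies condition~\eqref{eq:link} is an empirical question.

\subsection*{Broader Impact Statement}

Theorem~\ref{thm:elicit} applies to undesirable personas as well as truthful ones. Within the model studied here, making a persona exponentially unlikely gives only polynomial protection against someone who can train the system. The same result gives auditors a way to find such personas without having examples of them.

\begin{thebibliography}{99}

\bibitem[Aldous(1985)]{aldous1985} D.~Aldous. Exchangeability and related topics. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIII}. Springer, 1985.

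\bibitem[Bondaschi and Gastpar(2022)]{bondaschi2022} M.~Bondaschi and M.~Gastpar. Alpha-NML universal predictors. In \emph{ISIT}, 2022.

\bibitem[Conaty et~al.(2017)]{conaty2017} D.~Conaty, D.~Mau\'a, and C.~de~Campos. Approximation complexity of maximum a posteriori inference in sum-product networks. In \emph{UAI}, 2017.

\bibitem[Doucet et~al.(2002)]{doucet2002} A.~Doucet, S.~Godsill, and C.~Robert. Marginal maximum a posteriori estimation using Markov chain Monte Carlo. \emph{Statistics and Computing}, 12, 2002.

\bibitem[Foster et~al.(2025)]{foster2025} D.~Foster, Z.~Mhammedi, and D.~Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. In \emph{COLT}, 2025.

\bibitem[Golowich et~al.(2026)]{golowich2026} N.~Golowich, A.~Moitra, and D.~Rohatgi. The power of test-time training for approximate sampling. arXiv:2606.11437, 2026.

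\bibitem[Hopkins et~al.(2022)]{hopkins2022} M.~Hopkins, D.~Kane, S.~Lovett, and G.~Mahajan. Realizable learning is all you need. In \emph{COLT}, 2022.

\bibitem[Huang et~al.(2025)]{huang2025} A.~Huang, A.~Block, D.~Foster, D.~Rohatgi, C.~Zhang, M.~Simchowitz, J.~Ash, and A.~Krishnamurthy. Self-improvement in language models: The sharpening mechanism. In \emph{ICLR}, 2025. arXiv:2412.01951.

\bibitem[Irving et~al.(2018)]{irving2018} G.~Irving, P.~Christiano, and D.~Amodei. AI safety via debate. arXiv:1805.00899, 2018.

\bibitem[Joshi et~al.(2024)]{joshi2024} N.~Joshi, J.~Rando, A.~Saparov, N.~Kim, and H.~He. Personas as a way to model truthfulness in language models. In \emph{EMNLP}, 2024.

\bibitem[Karan and Du(2025)]{karan2025} A.~Karan and Y.~Du. Reasoning with sampling: Your base model is smarter than you think. arXiv preprint, 2025.

\bibitem[Lele et~al.(2007)]{lele2007} S.~Lele, B.~Dennis, and F.~Lutscher. Data cloning: Easy maximum likelihood estimation for complex ecological models using Bayesian Markov chain Monte Carlo methods. \emph{Ecology Letters}, 10, 2007.

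\bibitem[Levin and Peres(2017)]{levin2017} D.~Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. American Mathematical Society, second edition, 2017.

\bibitem[Liu and Moitra(2025)]{liu2025} A.~Liu and A.~Moitra. Model stealing for any low-rank language model. In \emph{STOC}, 2025.

\bibitem[Mohri et~al.(2025)]{mohri2025} M.~Mohri, J.~Schneider, and Y.~Wu. Coherence mechanisms for provable self-improvement. arXiv:2511.08440, 2025.

\bibitem[Qiu et~al.(2026)]{qiu2026} T.~Qiu, A.~H. Ismail, Z.~He, and S.~Feng. Self-improvement as coherence optimization: A theoretical account. \emph{Transactions on Machine Learning Research}, 2026. arXiv:2601.13566.

\bibitem[Rohatgi et~al.(2025)]{rohatgi2025} D.~Rohatgi et~al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv preprint, 2025.

\bibitem[Shtarkov(1987)]{shtarkov1987} Y.~Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 23, 1987.

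\bibitem[Sibson(1969)]{sibson1969} R.~Sibson. Information radius. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 14, 1969.

\bibitem[Sinclair and Jerrum(1989)]{sinclair1989} A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Information and Computation}, 82, 1989.

\bibitem[Wen et~al.(2025)]{wen2025} J.~Wen et~al. Unsupervised elicitation of language models. arXiv preprint, 2025.

\bibitem[Wolf et~al.(2024)]{wolf2024} Y.~Wolf, N.~Wies, O.~Avnery, Y.~Levine, and A.~Shashua. Fundamental limitations of alignment in large language models. In \emph{ICML}, 2024.

\bibitem[Xie et~al.(2022)]{xie2022} S.~M. Xie, A.~Raghunathan, P.~Liang, and T.~Ma. An explanation of in-context learning as implicit Bayesian inference. In \emph{ICLR}, 2022.

\bibitem[Yue et~al.(2025)]{yue2025} Y.~Yue et~al. Does reinforcement learning really incentivize reasoning capacity in LLMs beyond the base model? arXiv preprint, 2025.

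\end{thebibliography}

\appendix

\section{Frequently Asked Questions}\label{app:faq}

\subsubsection*{Does this contradict the coverage lower bounds?}
\textit{Critique: Coverage has been proved necessary for sharpening.}

No. The sample-and-evaluate bound of \citet{huang2025} concerns algorithms that draw from a fixed base model. We also observe how the model responds to training. Corollary~\ref{cor:one} shows that the coverage barrier survives one epoch of training, and that it survives any number of epochs when the model can memorize.

\subsubsection*{Where does the information come from?}
\textit{Critique: Repeating an example adds no evidence.}

The truthful persona is already part of the model. What is missing is a training set that selects it, and the difficulty lies in finding one. Repetition makes a rare persona visible in the training loss as soon as it fits a short dataset better than the common personas do. The search is then guided at every token.

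\subsubsection*{Why raise the temperature?}
\textit{Critique: Optimization usually calls for a lower temperature.}

Lowering the temperature makes the best d-policy more likely at equilibrium, but it provides no path to that d-policy. The exponent $1/R$ shrinks the penalty on a rare persona from $w$ to $w^{1/R}$. The $R$ copies of the data keep the same exponent from flattening the answer distribution of each persona.

\section{Proofs for the Overtraining Walk}

\subsection{Every Learning System Is a Mixture}\label{app:mixture}

We use de Finetti's theorem on partial exchangeability in the following form \citep[Section~3]{aldous1985}. Consider finitely many infinite sequences of finite-valued random variables. Suppose their joint law is invariant under finite permutations applied separately within each sequence. Then it is a mixture of laws under which all the variables are independent and each sequence is identically distributed.

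\begin{proof}[Proof of Proposition~\ref{prop:mixture}]
Define an array $(X_{s,i})_{s\in\mathcal S,\,i\ge1}$, with $X_{s,i}\in s$, by declaring that any $k$ distinct entries take the values $a_1,\dots,a_k$ with probability $P(a_1+\dots+a_k)$. These distributions are consistent because $\sum_{a\in s}P(\phi+a)=P(\phi)$. The array therefore exists by Kolmogorov's extension theorem. Its law is invariant under permutations within each row, so the theorem above provides $\nu$.

Conversely, given $\nu$, define $P$ by the integral. Set $\sigma(\phi,s)(a)=P(\phi+a)/P(\phi)$ if $P(\phi)>0$, and let $\sigma(\phi,s)$ be uniform otherwise. Both sides of the chain rule equal $P(\phi+a_1+a_2)/P(\phi)$ in the first case, and $1/(|s_1||s_2|)$ in the second.
\end{proof}

\subsection{The Hitting Time}\label{app:hit}

We use two standard facts about the random walk on a finite connected network with edge conductances $c_e$ \citep[Chapters~9 and~10]{levin2017}. The \emph{commute time identity} says that the expected time to go from one vertex to another and back is $2\sum_ec_e$ times the effective resistance between them. \emph{Thomson's principle} says that this resistance is at most $\sum_ef_e^2/c_e$ for every unit flow $f$ between them.

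\begin{lemma}\label{lem:network}
Let $p$ be a distribution on the leaves of a stream tree of depth $T$, and write $p(z)$ for the mass of the leaves below $z$. Suppose that $c(z)\ge b\,p(z)$ at every node other than the root, where $b>0$, and that $c$ sums to at most $Z$ on each level. Then for every set $G$ of leaves with $p(G)>0$, the walk of Algorithm~\ref{alg:walk} with weights $c$ reaches $G$ within $2T^2Z/(b\,p(G))$ expected steps.
\end{lemma}
\begin{proof}
The walk is the network walk in which the edge from $z$ to its parent has conductance $c(z)$. Discard the edges of zero conductance and keep the component of the root. This component contains every node with $p(z)>0$. Merge the remaining leaves of $G$ into one vertex, which does not change the time needed to reach them. The total conductance is at most $TZ$.

Let $G_z$ be the set of leaves of $G$ below $z$, and send $f(z)=p(G_z)/p(G)$ along the edge into $z$. This is a unit flow from the root to $G$, and it sums to $1$ on each of the $T$ levels. Since $p(G_z)\le p(z)$, we have $f(z)/c(z)\le1/(b\,p(G))$. Hence
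\[
\sum_z\frac{f(z)^2}{c(z)}\le\frac T{b\,p(G)}.
\]
The hitting time is at most the commute time, which is at most $2TZ\cdot T/(b\,p(G))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hit}]
By Proposition~\ref{prop:mixture},
\[
M(z):=P(Rz)^{1/R}=\left(\int\theta(z)^R\,\nu(d\theta)\right)^{1/R}.
\]
Since $\tau\le1$, we have $M(z)/2\le c(z)\le2M(z)$. Restricting the integral to $\Theta^*$ and applying Jensen's inequality gives $M(z)\ge w^{1/R}P^*(z)$.

Next let $S(z)=\sup_{\theta\in\operatorname{supp}\nu}\theta(z)$. Since $\theta(z)=\sum_a\theta(za)$, we have $S(z)\le\sum_aS(za)$, so $S$ sums to at most $K_{\mathcal T}$ on every level. Also, $M(z)^R\le S(z)^{R-1}P(z)$, and $P$ sums to $1$ on every level. H\"older's inequality on any one level therefore gives
\[
\sum_zM(z)\le\Big(\sum_zS(z)\Big)^{1-1/R}\Big(\sum_zP(z)\Big)^{1/R}\le K_{\mathcal T}^{1-1/R}.
\]
Apply Lemma~\ref{lem:network} with $p=P^*$, $b=w^{1/R}/2$, and $Z=2K_{\mathcal T}^{1-1/R}$.
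\end{proof}

\subsection{Label-Free Elicitation}\label{app:elicit}

\begin{proof}[Proof of Theorem~\ref{thm:elicit}]
Fix a persona $\theta^*$ of weight at least $w$. Call a persona $\theta$ of the system \emph{far} if $D(\theta,\theta^*)>\varepsilon/2$. Put $u=(\varepsilon w/2)^{1/R}$, and let
\[
G=\big\{\text{leaves }z:\ \theta^*(z)>0\text{, and }\theta(z)\le u\,\theta^*(z)\text{ for every far }\theta\big\}.
\]

\textbf{Every leaf of $G$ elicits $\theta^*$.} For $z\in G$, the far personas have total mass at most
\[
\frac{u^R\,\theta^*(z)^R}{w\,\theta^*(z)^R}=\frac\varepsilon2
\]
under $\nu_{Rz}$. The distance $D$ is convex and bounded by $1$, so $D(P_{Rz},\theta^*)\le\varepsilon$.

\textbf{The set $G$ is likely under $\theta^*$.} Any two distributions $p,p'$ satisfy
\[
\sum_y\sqrt{p(y)p'(y)}\le\sqrt{1-\TV(p,p')^2}\le1-\tfrac12\TV(p,p')^2.
\]
For a far $\theta$, Jensen's inequality then gives $\E_x\sum_y\sqrt{\theta(y\mid x)\theta^*(y\mid x)}\le1-\varepsilon^2/8$. Draw the $m$ questions, and then draw a leaf $z$ from $\theta^*$. By Markov's inequality and the independence of the questions,
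\[
\Pr\big[\theta(z)>u\,\theta^*(z)\big]\le u^{-1/2}\,\E\sqrt{\frac{\theta(z)}{\theta^*(z)}}\le u^{-1/2}e^{-m\varepsilon^2/8}\le\frac\delta{4K^2}.
\]
Summing over the far personas shows that the expectation of $1-\theta^*(G)$ over the questions is at most $\delta/(4K)$. Hence $\theta^*(G)\ge\frac12$, except with probability $\delta/(2K)$.

\textbf{The walk finds $G$.} Condition on questions for which $\theta^*(G)\ge\frac12$. By Theorem~\ref{thm:hit} with $\Theta^*=\{\theta^*\}$ and $K_{\mathcal T}\le K$, the expected time to reach $G$ is at most $16T^2\Gamma_R(K,w)$. Each run thus visits $G$ with probability at least $\frac12$, and all the runs miss it with probability at most $\delta/(2K)$.

A union bound over the at most $K$ choices of $\theta^*$ proves the first claim. For $R=\lceil\log_2(1/w)\rceil$, we have $\Gamma_R(K,w)\le2K$ and $m=O(\varepsilon^{-2}\log(K/(\varepsilon\delta)))$. Each step makes at most $q$ queries, which gives the stated count.
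\end{proof}

\subsection{Coherence Optimization}\label{app:coherence}

\begin{proof}[Proof of Theorem~\ref{thm:coherence}]
Let $\pi^\circ$ maximize $\chi$. The likelihoods of the at most $q^n$ d-policies sum to $1$, so $P(\pi^\circ)\ge q^{-n}$. Some persona $\theta$ contributes at least a $1/K$ share of this likelihood:
\[
\nu(\{\theta\})\,\theta(\pi^\circ)\ge P(\pi^\circ)/K.
\]
In particular, $\theta$ has weight at least $w:=q^{-n}/K$.

Treat each context as a question with $H=1$, and let $\mathcal F$ be uniform. Apply Theorem~\ref{thm:elicit} with this $w$, with $R=\lceil\log_2(1/w)\rceil$, with $\varepsilon=1/(8n^2q)$, and with failure probability $\delta/2$. Some listed model $P_\phi$ is then within distance $\varepsilon$ of $\theta$. For this $\phi$, every context $s$ and every $a\in s$ satisfy
\[
|\sigma(\phi,s)(a)-\theta(a)|\le n\varepsilon=\frac1{8nq}.
\]

For every listed model, estimate all the probabilities $\sigma(\phi,s)(a)$ to within $1/(8nq)$ by sampling. If there are $J$ listed models, then by Hoeffding's inequality $O(n^2q^2\log(nqJ/\delta))$ samples per model and context suffice, with total failure probability $\delta/2$. Let $\pi_\phi(s)$ be a behavior with the largest estimate. For the model that is close to $\theta$, we use $\max_{a\in s}\theta(a)\ge1/q$ to obtain
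\[
\theta(\pi_\phi(s))\ge\max_{a\in s}\theta(a)-\frac1{2nq}\ge\Big(1-\frac1{2n}\Big)\max_{a\in s}\theta(a).
\]
Multiplying over the contexts gives $\theta(\pi_\phi)\ge\theta(\pi^\circ)/2$, and therefore $P(\pi_\phi)\ge P(\pi^\circ)/(2K)$.

Return the candidate $\pi_\phi$ with the largest value of $\hat P$. This loses at most a further factor $(1+\tau)^2\le4$, so $P(\hat\pi)\ge P(\pi^\circ)/(8K)$. The number of walk steps and the list size $J$ are both $K\cdot\mathrm{poly}(n,q,\log(K/\delta))$, and every query has length $\mathrm{poly}(n,q,\log(K/\delta))$.
\end{proof}

\section{Proofs for the Optimality of Overtraining}

\subsection{Planting an Expert}\label{app:plant}

Call a training set \emph{consistent} if it never contains two different behaviors from one context. Its \emph{width} is the number of distinct contexts it uses. As in Appendix~\ref{app:mixture}, we let $\sigma(\phi,s)$ be uniform when $\phi$ has likelihood zero.

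\begin{lemma}\label{lem:plant}
Let $P_0$ be the likelihood of a learning system on $n$ binary contexts, and assume it is positive on all consistent training sets. Let $w\le\frac12$, draw $\pi^*$ uniformly, and set
\[
P(\phi)=(1-w)P_0(\phi)+w\,\mathbf 1[\text{every behavior in }\phi\text{ agrees with }\pi^*].
\]
Suppose that every consistent training set $\phi$ that an algorithm may query satisfies
\begin{equation}\label{eq:leak}
2^{-t}\min\left\{1,\frac{2w}{\tau P_0(\phi)}\right\}\le\lambda,
\end{equation}
where $t$ is the width of $\phi$. Then, for a suitable valid $\hat P$, the expected accuracy of the algorithm after $Q$ queries is at most $\frac12+Q\lambda$.
\end{lemma}
\begin{proof}
Let $r(\phi)=w/((1-w)P_0(\phi))$ if $\phi$ agrees with $\pi^*$, and let $r(\phi)=0$ otherwise. Then $P(\phi)=(1+r(\phi))(1-w)P_0(\phi)$. Define $\hat P(\phi)=(1-w)P_0(\phi)$ when $r(\phi)\le\tau$, and $\hat P(\phi)=P(\phi)$ otherwise. This is valid at precision $\tau$. If $\sigma_0$ is the inference function of $P_0$, then
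\[
\sigma(\phi,s)(a)=\frac{\sigma_0(\phi,s)(a)+r(\phi)\,\mathbf 1[a=\pi^*(s)]}{1+r(\phi)}.
\]

Consider a \emph{reference run} of the algorithm, in which likelihood queries are answered by $(1-w)P_0$ and sampling queries by $\sigma_0$. This run is independent of $\pi^*$, so its output has expected accuracy $\frac12$.

Couple the real run to the reference run for as long as their histories agree. At a likelihood query, the answers differ only if $r(\phi)>\tau$. At a sampling query, replace the reference answer by $\pi^*(s)$ with probability $r(\phi)/(1+r(\phi))$, using a fresh coin. In both cases, the answers differ with probability at most $\min\{1,r(\phi)/\tau\}$.

The probability that the runs ever separate is thus at most the expected sum of $\min\{1,r(\phi)/\tau\}$ over the queries of the reference run. Fix that run and average over $\pi^*$. An inconsistent query contributes $0$. A consistent query of width $t$ agrees with $\pi^*$ with probability $2^{-t}$, so by \eqref{eq:leak} it contributes at most $\lambda$. The runs therefore separate with probability at most $Q\lambda$.
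\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Under the guesser, a one-epoch training set of width $t$ has $P_0(\phi)=2^{-t}$. Under the uniform mixture of deterministic personas, the same holds for every consistent training set, regardless of multiplicities. The two systems thus agree on d-policies, and in both cases \eqref{eq:leak} holds with $\lambda=2w/\tau$.
\end{proof}

\subsection{The Tradeoff Between Epochs and Queries}\label{app:law}

\begin{proof}[Proof of Theorem~\ref{thm:law}(a)]
Use the stream tree of depth $n$ that visits each context once. Its leaves are the d-policies, and every query of the walk is an $R$-epoch query. Apply Theorem~\ref{thm:hit} to the persona that follows $\pi^*$, with $G=\{\pi^*\}$. By Markov's inequality, a walk of $\lceil80n^2\Gamma_R(K,w)\rceil$ steps visits $\pi^*$ with probability at least $0.9$.

Return the visited leaf $\pi$ with the largest $\hat P(\pi)$. Since $P(\pi^*)\ge8P(\pi)$ for all $\pi\ne\pi^*$, and $\hat P$ is accurate to within a factor $2$, this leaf is $\pi^*$ whenever $\pi^*$ was visited.
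\end{proof}

For the lower bound, we need personas that imitate a confident expert on every short training set, while giving low probability to every complete d-policy. Put
\[
\rho=\frac1{8(\ell+1)},\qquad V=17\,\ell(\ell+1)\ln(2n+1).
\]

\begin{lemma}[Decoys]\label{lem:decoys}
Under the hypotheses of Theorem~\ref{thm:law}, there are an integer $j\ge0$ with $K/(4V)\le2^j\le K$, and a mixture $P_0$ of at most $K-1$ personas, with the following properties.
\begin{enumerate}
\item[(i)] $P_0$ is positive on every training set, and $P_0(\pi)\le w/8$ for every d-policy $\pi$.
\item[(ii)] Every consistent $R$-epoch training set $\phi$ of width $t\le\ell$ satisfies
\[
P_0(\phi)\ge\rho\,2^{-i}\,2^{-R(t-i)},\qquad\text{where }i=\min\{t,j\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
If $K-2<V$, take $j=0$ and let $P_0$ be the guesser. Then $K\le4V$, property (i) follows from $n\ge\ell+3$, and property (ii) follows from $P_0(\phi)\ge2^{-Rt}$.

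Otherwise let $j=\lfloor\log_2((K-2)/V)\rfloor$. Here $K\ge4$, so $K/(4V)\le2^j\le K$. Generate a random \emph{decoy} as follows. Draw $p$ uniformly from $[0,1]$, and put each context in a set $C$ independently with probability $p$. If fewer than $\ell+3$ contexts lie outside $C$, reset $C$ to the empty set. On each context of $C$, fix an independent uniformly random answer, which the decoy gives with probability $1$. On all other contexts, the decoy guesses uniformly.

Fix an assignment of answers to a set $U$ of $t\le\ell$ contexts, and let $i=\min\{t,j\}$. Say that a decoy \emph{shields} this assignment if $|C\cap U|=i$ and its fixed answers agree with the assignment on $C\cap U$.

Before the reset, $|C\cap U|$ is uniform on $\{0,\dots,t\}$ and $|C|$ is uniform on $\{0,\dots,n\}$. A reset therefore has probability $(\ell+3)/(n+1)\le1/(2(\ell+1))$. The fixed answers are independent of $C$, so the decoy shields the assignment with probability at least
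\[
\left(\frac1{t+1}-\frac1{2(\ell+1)}\right)2^{-i}\ge4\rho\,2^{-i}.
\]

Draw $K-2$ independent decoys. The expected number that shield the assignment is at least
\[
\mu:=4\rho\,2^{-i}(K-2)\ge4\rho V=8.5\,\ell\ln(2n+1).
\]
By the Chernoff bound, fewer than $\mu/2$ of them do so with probability at most $e^{-\mu/8}<(2n+1)^{-\ell}$. There are at most $(2n+1)^\ell$ assignments to at most $\ell$ contexts. We can therefore fix the decoys so that every such assignment is shielded by at least a fraction $2\rho\,2^{-i}$ of them.

Let $P_0$ give weight $\frac12$ to the guesser and divide the remaining weight equally among the decoys. The guesser makes $P_0$ positive everywhere. Every persona guesses on at least $\ell+3$ contexts, so it gives each d-policy probability at most $2^{-\ell-3}\le w/8$. This proves (i).

For (ii), consider the assignment underlying $\phi$. The decoys that shield it have total weight at least $\rho\,2^{-i}$. Each of them predicts the behaviors in $i$ of the contexts with certainty, and guesses the remaining behaviors, of which there are at most $R(t-i)$.
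\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(b)]
Plant an expert of weight $w$ in the mixture of Lemma~\ref{lem:decoys}, as in Lemma~\ref{lem:plant}. By property (i), $P$ is positive everywhere, $P(\pi^*)\ge w$, and $P(\pi)\le w/8$ for $\pi\ne\pi^*$. For every $\pi^*$, this is an $(n,K,w)$-truthful instance.

Write $\Gamma=\Gamma_R(K,w)=K(Kw)^{-1/R}$. Since $Kw\le1$, we have $w\le1/\Gamma$. We bound the left side of \eqref{eq:leak} for a consistent $R$-epoch training set of width $t$.

\textbf{Case 1: $t>\ell$.} The left side is at most $2^{-\ell}\le w\le1/\Gamma$.

\textbf{Case 2: $t\le\min\{\ell,j\}$.} Property (ii) gives $P_0(\phi)\ge\rho2^{-t}$, so the left side is at most $2w/(\rho\tau)\le2/(\rho\tau\Gamma)$.

\textbf{Case 3: $j<t\le\ell$.} Using $\min\{1,v\}\le v^{1/R}$ and property (ii), the left side is at most
\[
2^{-t}\left(\frac{2w\,2^j\,2^{R(t-j)}}{\rho\tau}\right)^{1/R}
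=2^{-j}\left(\frac{2w\,2^j}{\rho\tau}\right)^{1/R}
\le\frac{4V}K\cdot\frac2{\rho\tau}\,(Kw)^{1/R}
=\frac{8V}{\rho\tau\Gamma}.
\]

In all three cases, \eqref{eq:leak} holds with
\[
\lambda=\frac{8V}{\rho\tau\Gamma}=O\!\left(\frac{\ell^3\log n}{\tau\,\Gamma}\right).
\]
By Lemma~\ref{lem:plant}, the expected accuracy averaged over $\pi^*$ is at most $\frac12+Q\lambda$. The same bound therefore holds for some fixed $\pi^*$.
\end{proof}

\end{document}
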